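# The Exact Minimax Error in Optimizing a Quadratic Function over the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a real symmetric matrix with spectrum in a known interval, accessible only through matrix-vector multiplications. For every $k$ and every nonzero value of $|\mathbf b|$, a formula is obtained for the smallest worst-case euclidean error with which $k$ multiplications can locate a maximizer or minimizer of $\frac12\mathbf x^tA\mathbf x+\mathbf b^t\mathbf x$ on the unit sphere. Arithmetic is exact and the dimension $n$ is unrestricted. The lower bound holds for deterministic algorithms once $n\ge 2k+3$, and for randomized algorithms in the limit $n\to\infty$. It is attained by the Lanczos process with a new rule for extracting the approximate solution. When $|\mathbf b|$ exceeds the length of the interval, no acceleration can improve Hamaker's bound on the convergence factor of the normalized gradient iteration by more than a factor of 4 per multiplication in the worst case.

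**Keywords:** constrained optimization, quadratic functions, lower bounds, Lanczos process, Gauss-Lobatto quadrature.

## 1. Introduction and Preliminaries

Fix $\tau>0$. Call a pair $(A,\mathbf b)$ *admissible* if $A$ is a real symmetric $n\times n$ matrix with spectrum in $[0,1]$ and $|\mathbf b|=\tau$. The problem is:

Maximize $f(\mathbf x)=\frac12\mathbf x^tA\mathbf x+\mathbf b^t\mathbf x$ over $S^{n-1}$.

Other spectral intervals, and minimization, are reduced to this problem in Section 4. An algorithm receives $\mathbf b$, multiplies $A$ by at most $k$ adaptively chosen vectors, and returns a vector $\mathbf x$. All other computation is exact and free.

[Hamaker, 2009] studies the iteration $\mathbf T(\mathbf x)=\nabla f(\mathbf x)/|\nabla f(\mathbf x)|$, two accelerations of it, and a related iteration for minimization. The efficiency of these methods is governed by $|\mathbf b|$. For positive definite $A$ and $\tau>1$, Theorem 1 of that paper gives a local convergence factor of at most $1/\tau$ for $\mathbf T$. This raises the question of how much accuracy a given value of $|\mathbf b|$ makes possible.

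The closest earlier results concern the Lanczos method of [Gould et al., 1999] for the trust region subproblem. Error bounds are given in [Zhang, Shen, Li, 2017], [Carmon and Duchi, 2018], and [Jia and Wang, 2021]. Their linear rates are Chebyshev rates which involve the unknown Lagrange multiplier. Carmon and Duchi also prove lower bounds on the objective error of deterministic algorithms, sharp up to numerical constants. Exact minimax errors are known for some other problems, such as smooth convex minimization [Drori, 2017], but none appears to be known for this one.

Let $C_k$ be the Chebyshev polynomial of the first kind. For $m\ge1$ and $0\le\zeta\le1$, set

$$F=\zeta^2+(1-\zeta^2)(m^2-4\tau^2\zeta^2),\qquad D=(1-\zeta)\,mC_k(m)+\zeta C_{k+1}(m),$$

$$V(m)=\min_{0\le\zeta\le1}\frac{F}{D^2},\qquad E_k(\tau)=\Big(\max_{m\ge1}V(m)\Big)^{1/2}.\tag{1}$$

The maximum exists because $V$ is continuous, positive for large $m$, and at most $C_{k+1}(m)^{-2}$.

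The main result is that, **in unrestricted dimension, the minimax distance from $\mathbf x$ to a maximizer is exactly $E_k(\tau)$**. If the output must lie on the sphere, the minimax angle is $\arcsin E_k(\tau)$. Theorem 1 is the lower bound and Theorem 2 is the matching algorithm. The main difficulty is the latter, which shows that ignorance of the multiplier costs nothing in the worst case.

Recall (see [Hager, 2001]) that a unit vector $\mathbf w$ is a maximizer if and only if

$$(\mu I-A)\mathbf w=\mathbf b\quad\text{for some }\mu\ge\lambda_{\max}(A).\tag{2}$$

It is unique if the inequality is strict. Write $K_k=\operatorname{span}\{\mathbf b,A\mathbf b,\dots,A^k\mathbf b\}$.

**Lemma 1**

1. *For every admissible pair and every maximizer $\mathbf w$, $\operatorname{dist}(\mathbf w,K_k)\le E_k(\tau)$.*
2. *For $0<\varepsilon<E_k(\tau)$ there is an admissible pair of dimension at most $k+2$, with $A$ diagonal, positive definite and having distinct eigenvalues, for which $\mu>\lambda_{\max}(A)$ and $\operatorname{dist}(\mathbf w,K_k)\ge E_k(\tau)-\varepsilon$.*

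**Proof:** Put $Y=2A-I$ and $m=2\mu-1$, and let $\nu$ be the spectral measure of $Y$ at $\mathbf w$. This is a probability measure on $[-1,1]$. Since $(mI-Y)\mathbf w=2\mathbf b$,

$$\int(m-y)^2d\nu=4\tau^2,\qquad \operatorname{dist}(\mathbf w,K_k)^2=\min_p\int p^2d\nu,\tag{3}$$

where $p$ ranges over polynomials of degree at most $k+1$ with $p(m)=1$.

The extremal polynomials are weighted Chebyshev polynomials of the classical Markov-Bernstein type (see [Achieser, 1956]). Let

$$P(y)=(\zeta^2y+(1-\zeta^2)m)C_k(y)+\zeta\,(C_{k+1}(y)-yC_k(y)).$$

Then $P(m)=D$ and

$$P(\cos\phi)=\operatorname{Re}\left[(\zeta^2\cos\phi+(1-\zeta^2)m+i\zeta\sin\phi)\,e^{ik\phi}\right].\tag{4}$$

With $y=\cos\phi$, the squared modulus of the bracket is

$$S(y)=\zeta^2+(1-\zeta^2)m^2-\zeta^2(1-\zeta^2)(m-y)^2 .$$

Thus $\int P^2d\nu\le\int S\,d\nu=F$, and the choice $p=P/D$ proves part 1 when $\mu\ge1$. When $\mu<1$, the spectrum of $\mu I-A$ lies in $[0,1]$, so $\mathbf b^t\mathbf w\ge|\mathbf b|^2$. The squared distance from $\mathbf w$ to the line through $\mathbf b$ is then at most $1-\tau^2=V(1)$.

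For part 2, choose by continuity $m>1$ and $\tau_1>\tau$ so that $V(m)>(E_k(\tau)-\varepsilon)^2$, where $V$ and $F$ are now formed with $\tau_1$. At $\zeta^2=m/(m+1)$,

$$F=\zeta^2(1-\zeta^2)\left((m+1)^2-4\tau_1^2\right),\tag{5}$$

so $m+1>2\tau_1$. Let $v$ be the maximum of $\min_p\int p^2d\nu$ over probability measures on $[-1,1]$ with $\int(m-y)^2d\nu\ge4\tau_1^2$. The point mass at $-1$ satisfies this constraint strictly. By the minimax theorem and Lagrange duality, for each $v_1>v$ there are $p$ as in (3) and $\kappa\ge0$ with

$$p(y)^2<v_1+\kappa\left(4\tau_1^2-(m-y)^2\right)\quad\text{on }[-1,1].\tag{6}$$

The ratio $\zeta^2(1-\zeta^2)/(\zeta^2+(1-\zeta^2)m^2)$ takes every value in $[0,(m+1)^{-2})$ for $m/(m+1)<\zeta^2\le1$. The right side of (6) is positive at $y=-1$, so it equals $c^2S(y)$ for such a $\zeta$ and some $c>0$. In particular $v_1=c^2F$.

For this $\zeta$, the argument of the bracket in (4) runs continuously from $0$ to $(k+1)\pi$ as $\phi$ runs from $0$ to $\pi$. Hence $P(y_j)=(-1)^j\sqrt{S(y_j)}$ at points $1=y_0>\dots>y_{k+1}\ge-1$. By (6), $cP-p$ is positive at $1$ and has $k+1$ zeros in $(-1,1)$. It is therefore positive at $m$, which means $cD>1$. Thus $v_1>F/D^2\ge V(m)$, and so $v\ge V(m)$.

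Take a measure attaining $v$. Replacing it if necessary by its Gauss rule with $k+2$ nodes, assume that it has at most $k+2$ atoms. Let $Y$ be the diagonal matrix of the atoms and $\mathbf w$ the vector of square roots of the masses. Set $a=2\tau/|(mI-Y)\mathbf w|<1$. Then $A=\frac12(I+aY)$ and $\mathbf b=\frac a2(mI-Y)\mathbf w$ have the required properties. □

## 2. The Lower Bound

The passage from Krylov subspaces to arbitrary algorithms uses known ideas. The deterministic case is the resisting oracle of [Nemirovsky and Yudin, 1983]. The randomized case follows the simulation argument of [Chewi et al., 2024] and [Dereziński, Epperly, Meyer, 2026], in the form given by [Shamir, 2026]. It is written out because no constant factor can be lost here.

**Theorem 1** *Let $0<\varepsilon<E_k(\tau)$. For an algorithm using $k$ multiplications in dimension $n$, let $d$ be the distance from the maximizer to the span of the output.*

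1. *If the algorithm is deterministic and $n\ge2k+3$, then $d\ge E_k(\tau)-\varepsilon$ for some admissible pair.*
2. *If the algorithm is randomized and $n\ge(k+2)M$ for an integer $M\ge k+4$, then for some admissible pair*
$$\mathbb E\,d\ge(E_k(\tau)-\varepsilon)\Big(1-\frac{k+1}{M-2}\Big)^{1/2}.$$

*In both cases $A$ can be taken positive definite and the maximizer unique.*

**Proof:** Enlarge the matrix of Lemma 1, part 2, to a diagonal matrix $\hat A$ of order $n$ by repeating eigenvalues. Pad its vectors with zeros to obtain $\hat{\mathbf b}$ and $\hat{\mathbf w}$. Fix $\mathbf b$ of norm $\tau$. The input will be $A=U^t\hat AU$, with $U$ orthogonal and $U\mathbf b=\hat{\mathbf b}$.

The matrix $U$ is constructed during the run from vectors $\mathbf g_1,\dots,\mathbf g_{k+1}$ specified below. At each moment it is an isometry defined on a subspace $X$, initially the span of $\mathbf b$. When the algorithm presents its $j$th vector, two steps are taken.

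- If the vector is not in $X$, its normalized component orthogonal to $X$ is adjoined to $X$ and mapped to the normalized component of $\mathbf g_j$ orthogonal to the previous $UX$.
- The inverse of $U$ is extended isometrically from $UX$ to $UX+\hat AUX$. This determines the requested product.

The output is treated as vector number $k+1$, using only the first step, and $U$ is then completed. Let $\mathcal G$ be the smallest $\hat A$-invariant subspace containing the $\mathbf g_j$. By induction, $UX\subset K_j(\hat A,\hat{\mathbf b})+\mathcal G$ after $j$ products. Hence

$$d\ge\operatorname{dist}\big(\hat{\mathbf w},\,K_k(\hat A,\hat{\mathbf b})+\mathcal G\big).\tag{7}$$

In case 1, let the $\mathbf g_j$ be distinct coordinate vectors from the padding. Then $\mathcal G$ is orthogonal to $\hat{\mathbf w}$ and to $K_k$, and Lemma 1 applies.

In case 2, give each eigenvalue a multiplicity $M_i\ge M$. Take the $\mathbf g_j$ to be independent standard Gaussian vectors, and choose all other extensions uniformly at random. A uniform orthogonal matrix, conditioned on its restriction to a subspace, is uniform among the extensions. The procedure therefore reveals in stages a matrix $U$ which is uniform subject to $U\mathbf b=\hat{\mathbf b}$ and independent of the algorithm's random seed.

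Let $\mathbf z_i$ be the original coordinate vectors, and let $\sum r_i\mathbf z_i$ be the normalized component of $\hat{\mathbf w}$ orthogonal to $K_k$. Let $\mathbf z_i'$ be the component of $\mathbf z_i$ orthogonal to $\mathcal G$. The space $\mathcal G$ meets each eigenspace in a uniformly distributed subspace of dimension $k+1$. Thus $|\mathbf z_i'|^2$ has a beta distribution, with $\mathbb E|\mathbf z_i'|^{-2}=(M_i-2)/(M_i-k-3)$.

The vector $\mathbf r'=\sum r_i\mathbf z_i'/|\mathbf z_i'|^2$ satisfies $\mathbf z_i^t\mathbf r'=r_i$ and is orthogonal to $K_k+\mathcal G$. By (7), $d\ge(E_k(\tau)-\varepsilon)/|\mathbf r'|$. Since $\mathbb E|\mathbf r'|^2\le(M-2)/(M-k-3)$, Jensen's inequality gives the bound on average over $U$, and hence for some $U$. □

## 3. Maximizing

Apply $k$ steps of the Lanczos process, starting from $\mathbf v_0=\mathbf b/\tau$. Unless it breaks down, it yields an orthonormal basis $\mathbf v_0,\dots,\mathbf v_k$ of $K_k$. It also yields the compression $L(h)$ of $A$ to $K_k$, except for the last diagonal entry $h$. This matrix is tridiagonal with positive off-diagonal entries.

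The values of $h$ for which the spectrum of $L(h)$ lies in $[0,1]$ form an interval $[h_-,h_+]$. The matrix $L(h_-)$ has eigenvalue $0$, and $L(h_+)$ has eigenvalue $1$. Call the data *regular* if there is no breakdown and $\ell=h_+-h_->0$.

For regular data and $0\le\theta\le1$, define a matrix of order $k+2$, with indices starting from $0$, by

$$J_\theta=\begin{pmatrix}L(h_-+\theta\ell)&\sqrt{\ell\theta(1-\theta)}\;\mathbf e_k\\ \sqrt{\ell\theta(1-\theta)}\;\mathbf e_k^t&1-\theta\end{pmatrix}.$$

Both $J_\theta-(L(h_-)\oplus0)$ and $(L(h_+)\oplus1)-J_\theta$ are positive semidefinite of rank one. So the spectrum of $J_\theta$ lies in $[0,1]$ and contains both endpoints. These are Gauss-Lobatto completions in the sense of [Golub, 1973]. Quadrature was used to bound the secular function in [Golub and von Matt, 1991].

Let $\mathbf w(\theta)=(\mathbf u(\theta),t(\theta))$ be the maximizer with non-negative entries for $(J_\theta,\tau\mathbf e_0)$, where $t(\theta)$ is the last entry. Let $\mu(\theta)$ be its multiplier.

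For $\theta>0$, the vector $\mathbf e_0$ is not orthogonal to the top eigenvector. Hence $\mu(\theta)>1$ and $\mathbf w(\theta)=\tau\sum_j\mu^{-j-1}J_\theta^j\mathbf e_0$. For $\theta=0$ the maximizer is unique up to the sign of its last entry. By uniqueness and compactness, $\mathbf w$ and $\mu$ are continuous on $[0,1]$. They are smooth on $(0,1)$, where $t>0$, and $t(1)=0$.

**The algorithm.**

1. If the data are regular, choose $\theta_*$ maximizing $t(\theta)$ on $[0,1]$, and return $\mathbf x=\sum_{j=0}^ku_j(\theta_*)\mathbf v_j$.
2. Otherwise $K_k$ is invariant, as shown below, and the restriction $A_K$ of $A$ to it is known. Return $\mathbf x=(\hat\mu I-A_K)^{-1}\mathbf b$, where $\hat\mu\ge1$ is the least number above the spectrum of $A_K$ for which $|\mathbf x|\le1$.

In the regular case the algorithm selects the completion whose maximizer is farthest from $K_k$ and returns the projection of that maximizer. It must be shown that this one vector serves for every matrix consistent with the data.

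Until Theorem 2, fix regular data. Call an admissible pair *compatible* if it has the same Lanczos coefficients through step $k$. The pairs $(J_\theta,\tau\mathbf e_0)$ are compatible. For a compatible pair, put $Z=A-I$ and let $\sigma$ be the spectral measure of $Z$ at $\mathbf b$, supported in $[-1,0]$. Then $\mathbf v_j=\pi_j(Z)\mathbf b$ for $j\le k$, where the polynomials $\pi_j$ depend only on the data. Consequently all compatible $\sigma$ have the same moments through degree $2k$.

Fix $0<\theta<1$, and write $N=k+1$, $t=t(\theta)$, and $\delta=\mu(\theta)-1$. Let the eigenvalues of $J_\theta-I$ be $-d_i$, where $0=d_0<d_1<\dots<d_N=1$. Let $\nu_i>0$ be the squared eigen-coordinates of $\mathbf w(\theta)$. The measure $\sigma_\theta$ of this pair has mass $\nu_i(\delta+d_i)^2$ at $-d_i$. Define

$$q=\sum_{j=0}^ku_j(\theta)\pi_j,\qquad p(z)=1+(z-\delta)q(z).$$

For this pair, $p(Z)\mathbf w=t\,\mathbf e_N$ is orthogonal to $K_k$. Also $R(Z)\mathbf w-R(\delta)\mathbf w\in K_k$ for each polynomial $R$ of degree at most $N$. Hence

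$$\sum_{i=0}^N\nu_i\,p(-d_i)R(-d_i)=t^2R(\delta).\tag{8}$$

Taking $R=\prod_{j\ne i}(z+d_j)$ shows that $p(-d_i)$ has sign $(-1)^i$. Therefore

$$p(z)=\prod_{j=1}^N\frac{z+z_j}{\delta+z_j},\qquad d_{j-1}<z_j<d_j.\tag{9}$$

In particular $q>0$ on $[0,\infty)$. Let $Q(z)=\prod_{j=1}^N(1+z/d_j)$. Taking in (8) first $R=Q$, and then $R(z)=\big(1-zQ(z)/(sQ(s))\big)/(s-z)$ with $s>0$, gives

$$\nu_0p(0)=t^2Q(\delta),\qquad \sum_{i=0}^N\frac{\nu_ip(-d_i)}{s+d_i}=\frac{t^2}{s-\delta}\Big(1-\frac{\delta Q(\delta)}{sQ(s)}\Big)>0.\tag{10}$$

At $s=\delta$ the last expression is read as its limit, which is also positive.

Finally, put $c_j=2$ for $1\le j<N$ and $c_N=1$, and define

$$\Omega(z)=z\prod_{j=1}^N(z+d_j)^{c_j},\qquad \omega(s)=\sum_{j=1}^N\frac{c_j}{s+d_j},\qquad W(s)=1+s\omega(s)=\frac{s\Omega'(s)}{\Omega(s)},$$

$$G(s)=\sum_{i=0}^N\nu_i\left(\frac{s\,q(s)(s+\delta+2d_i)}{(s+d_i)^2}-\frac{W(s)(1-p(-d_i))}{s+d_i}\right).$$

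**Proposition 1** *Let a compatible pair have maximizer $\mathbf w$ and multiplier $1+s>1$. Put $\mathbf u=[\mathbf v_j^t\mathbf w]_{j=0}^k$. Then*

$$\mathbf u(\theta)^t\mathbf u-|\mathbf u(\theta)|^2=\frac{(s-\delta)G(s)}{W(s)}+\frac{q(s)\rho}{\Omega'(s)},\qquad \rho=-\int\frac{\Omega(z)\,d\sigma}{(s-z)^2}\ge0.\tag{11}$$

**Proof:** The polynomial $\Omega$ is non-positive on $[-1,0]$, so $\rho\ge0$. Let

$$\Delta=\int\frac{d(\sigma-\sigma_\theta)}{s-z},\qquad g(s)=\int\frac{d\sigma_\theta}{(s-z)^2}.$$

Agreement of moments gives

$$u_j=\int\frac{\pi_j(z)\,d\sigma}{s-z}=\int\frac{\pi_j(z)\,d\sigma_\theta}{s-z}+\pi_j(s)\Delta.\tag{12}$$

The function $\Omega(z)/(s-z)^2$ differs from $\Omega(s)/(s-z)^2-\Omega'(s)/(s-z)$ by a polynomial of degree $2k$. Moreover $\Omega$ vanishes on the support of $\sigma_\theta$, and $\int(s-z)^{-2}d\sigma=1$. Integration against $\sigma-\sigma_\theta$ therefore gives

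$$\Omega'(s)\Delta=\Omega(s)(1-g(s))+\rho.\tag{13}$$

Direct calculation shows that

$$1-g(s)=(s-\delta)\sum_i\nu_i\frac{s+\delta+2d_i}{(s+d_i)^2},$$

$$\int\frac{q\,d\sigma_\theta}{s-z}=|\mathbf u(\theta)|^2-(s-\delta)\sum_i\nu_i\frac{1-p(-d_i)}{s+d_i}.$$

Multiply (12) by $u_j(\theta)$, sum over $j$, and substitute. □

**Lemma 2** *For $0<\theta<1$, $\mu'(\theta)\ne0$ and $G(\delta)\mu'(\theta)=-W(\delta)\,t(\theta)t'(\theta)$.*

**Proof:** Apply Proposition 1 to $(J_\eta,\tau\mathbf e_0)$ and differentiate in $\eta$ at $\eta=\theta$. Since $\rho\ge0$ and $\rho=0$ at $\eta=\theta$, its derivative vanishes there. The identity now follows from (11) and $\mathbf u^t\mathbf u'=-tt'$.

Suppose $\mu'=0$. Then (13) gives $\Delta'=0$, and (12) gives $\mathbf u'=0$. Hence $\mathbf w'=0$, and (2) gives $J_\theta'\mathbf w=0$. But $J_\theta'$ vanishes outside its trailing $2\times2$ block. That block is symmetric with diagonal entries $\ell$ and $-1$, so it is nonsingular. This contradicts $t>0$. □

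The next lemma turns stationarity in $\theta$ into a global inequality. Square brackets after a function denote divided differences, so that $G[\delta,s]=(G(s)-G(\delta))/(s-\delta)$.

**Lemma 3** *Let $\gamma=W(\delta)-2\delta q(\delta)$. If $G(\delta)=0$, then $\gamma>0$. If $\gamma\ge0$, then $G[\delta,s]\ge0$ for every $s>0$.*

**Proof:** The first statement follows from (10) and

$$G(\delta)=-\gamma\sum_{i=0}^N\frac{\nu_i}{\delta+d_i}+W(\delta)\sum_{i=0}^N\frac{\nu_ip(-d_i)}{\delta+d_i}.$$

For the second, put

$$\alpha_j=\frac1{\delta+d_j},\qquad \beta_j=\frac1{s+d_j},\qquad \xi_j=\frac1{\delta+z_j}>\alpha_j\qquad(1\le j\le N),$$

and note that $\omega[\delta,s]=-\sum c_j\alpha_j\beta_j$. Write $G=G_0+\sum_{i\ge1}\nu_iG_i$, where

$$G_i(s)=\frac{n_i(s)}{s+d_i},\qquad n_i(s)=2sq(s)-\frac{(s-\delta)sq(s)}{s+d_i}-W(s),$$

$$G_0(s)=\nu_0\frac{(s+\delta)q(s)-W(s)(1-p(0))}{s}+W(s)\sum_{i\ge1}\frac{\nu_ip(-d_i)}{s+d_i}.$$

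Each part will be shown to have a non-negative divided difference.

*The terms with $i\ge1$.* Since $n_i(\delta)=-\gamma$,

$$G_i[\delta,s]=\beta_in_i[\delta,s]+\gamma\alpha_i\beta_i,$$

and it suffices to show that $n_i[\delta,s]\ge0$. By (9), $q(\delta)=p'(\delta)=\sum\xi_j$. Hence

$$n_i[\delta,s]=\sum_j(2\xi_j-c_j\alpha_j)+s\sum_jc_j\alpha_j\beta_j+2sq[\delta,s]-s\beta_iq(s).$$

All terms of the two sums are positive. Keeping only $j=i$, and multiplying the first retained term by $s\beta_i\le1$, gives

$$n_i[\delta,s]\ge s\left(2\beta_i\xi_i+2q[\delta,s]-\beta_iq(s)\right).\tag{14}$$

Factor $p(z)=\xi_i(z+z_i)\hat p(z)$. Then $q(z)=\xi_i+\xi_i(z+z_i)\hat q(z)$, where $\hat q(z)=\hat p[\delta,z]$ has non-negative coefficients. Since $z_i<d_i$,

$$q[\delta,s]=\xi_i\hat q(s)+\hat q[\delta,s]\ge\xi_i\hat q(s)\ge\beta_i(q(s)-\xi_i).$$

So the right side of (14) is at least $s\beta_iq(s)>0$.

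*The term $G_0$.* Let $P=p/p(0)=\prod(1+z/z_j)$ and $\Phi=1/Q$. The derivatives of $\Phi$ alternate in sign on $[0,\infty)$. By (10),

$$\sum_{i\ge1}\frac{\nu_ip(-d_i)}{s+d_i}=-\nu_0p(0)\,\delta\,\Phi[0,\delta,s].$$

Put $\chi(s)=s\Phi[0,\delta,s]=\Phi[\delta,s]-\Phi[0,\delta]\ge0$. Using $1-p(0)=\delta q(0)$,

$$\frac{G_0(s)}{\nu_0p(0)}=P[\delta,s]+\delta P[0,\delta,s]-(P(\delta)-1)\omega(s)-\delta\Phi[0,\delta,s]-\delta\chi(s)\omega(s).$$

Take the divided difference at $\delta,s$, using

$$(\chi\omega)[\delta,s]=\Phi[\delta,\delta,s]\,\omega(\delta)+\chi(s)\,\omega[\delta,s].$$

The terms $\delta P[0,\delta,\delta,s]$, $-\delta\Phi[0,\delta,\delta,s]$ and $-\delta\chi(s)\omega[\delta,s]$ are non-negative and may be dropped. Also $P-Q$ has non-negative coefficients, by (9). Thus

$$\frac{G_0[\delta,s]}{\nu_0p(0)}\ge Q[\delta,\delta,s]+(Q(\delta)-1)\sum_jc_j\alpha_j\beta_j-\delta\omega(\delta)\,\Phi[\delta,\delta,s].\tag{15}$$

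Let $\Phi_j=\prod_{l=1}^j(1+\delta/d_l)^{-1}$ and $\Gamma=\sum_{1\le i<j\le N}\alpha_i\beta_j\Phi_j$. Telescoping the products gives

$$\Phi[\delta,s]=-\sum_j\beta_j\Phi_j\prod_{l>j}\Big(1+\frac s{d_l}\Big)^{-1},$$

$$Q[\delta,s]=\sum_i\frac1{d_i}\prod_{l<i}\Big(1+\frac s{d_l}\Big)\prod_{l>i}\Big(1+\frac\delta{d_l}\Big),$$

with all indices between $1$ and $N$. Differentiation in $\delta$, with the $d_l$ held fixed, yields

$$\Phi[\delta,\delta,s]\le\Gamma+\sum_j\alpha_j\beta_j\Phi_j,\qquad Q[\delta,\delta,s]\ge\sum_{i<j}\frac{Q(\delta)\Phi_j}{d_id_j}\ge Q(\delta)\Gamma.$$

Let $B=\delta\sum_j\alpha_j$. Then $\delta\omega(\delta)=2B-\delta\alpha_N=B+\delta\sum_{i<N}\alpha_i$. Since $\sum_{i<N}\alpha_i\beta_N\Phi_N\le\Gamma$,

$$\begin{aligned}\delta\omega(\delta)\,\Phi[\delta,\delta,s]&\le(2B-\delta\alpha_N)\Gamma+2B\sum_{j<N}\alpha_j\beta_j+B\alpha_N\beta_N+\delta\alpha_N\Gamma\\&=2B\,\Gamma+B\sum_jc_j\alpha_j\beta_j .\end{aligned}$$

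Finally, $Q(\delta)=\prod(1-\delta\alpha_j)^{-1}\ge e^B\ge\max(2B,1+B)$. So the right side of (15) is non-negative. □

**Theorem 2** *For every admissible pair, in any dimension, and every maximizer $\mathbf w$, the output of the algorithm satisfies*

$$\mathbf x^t\mathbf w\ge|\mathbf x|^2\ge1-E_k(\tau)^2.\tag{16}$$

*Consequently $|\mathbf x-\mathbf w|\le\sqrt{1-|\mathbf x|^2}\le E_k(\tau)$, and the angle between $\mathbf x/|\mathbf x|$ and $\mathbf w$ is at most $\arcsin E_k(\tau)$.*

**Proof:** Suppose first that the data are regular. Then $1-|\mathbf x|^2=t(\theta_*)^2\le E_k(\tau)^2$, by Lemma 1 applied to $(J_{\theta_*},\tau\mathbf e_0)$. It remains to prove, for every compatible pair, that

$$\mathbf u(\theta_*)^t\mathbf u\ge|\mathbf u(\theta_*)|^2.\tag{17}$$

Since $\theta_*\ne1$, there are three cases.

In case 1, $\mu>1$ and $0<\theta_*<1$. Take $\theta=\theta_*$. Lemma 2 gives $G(\delta)=0$, and Lemma 3 then gives $(s-\delta)G(s)\ge0$. So (17) follows from (11).

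In case 2, $\mu>1$ and $\theta_*=0$. Here $t(0)>0$, so the last row of (2) gives $\mu(0)=1$. Since $\mu(\theta)>1$ for $\theta>0$ and $\mu'$ never vanishes, $\mu'>0$ on $(0,1)$. By the mean value theorem there are $\theta_r\to0$ with $t'(\theta_r)\le0$. At these points $G(\delta)\ge0$, by Lemma 2.

Along this sequence $\delta\to0$, while $q(\delta)=\sum u_j(\theta_r)\pi_j(\delta)$ stays bounded. So $\gamma>0$ and $s>\delta$ for large $r$. Lemma 3 gives $G(s)\ge G(\delta)\ge0$, and (11) gives (17) with $\theta_r$ in place of $\theta_*$. Let $r\to\infty$.

In case 3, $\mu\le1$. Let $J$ be the tridiagonal matrix obtained by running the Lanczos process to termination. The coordinates $\mathbf y$ of the projection of $\mathbf w$ on the full Krylov space satisfy $(\mu I-J)\mathbf y=\tau\mathbf e_0$. No eigenvector of $J$ is orthogonal to $\mathbf e_0$, so $\mu>\lambda_{\max}(J)$ and $\mathbf y=\tau\sum_j\mu^{-j-1}J^j\mathbf e_0$.

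Entrywise, $J$ dominates the non-negative matrix $L(h_-)$ padded with zeros. Hence, entrywise,

$$\mathbf u\ge\tau\sum_jL(h_-)^j\mathbf e_0=\tau(I-L(h_-))^{-1}\mathbf e_0 .$$

The right side therefore has norm at most $1$, and by (2) it equals $\mathbf u(0)$. Cases 1 and 2 apply to $(J_\eta,\tau\mathbf e_0)$ for $\eta>0$, so

$$\mathbf u(\theta_*)^t\mathbf u\ge\mathbf u(\theta_*)^t\mathbf u(0)=\lim_{\eta\to0}\mathbf u(\theta_*)^t\mathbf u(\eta)\ge|\mathbf u(\theta_*)|^2.$$

Now suppose that the data are not regular. After a breakdown, $K_k$ is invariant and $A_K$ is known. If $h_-=h_+$, the compression is known and singular. Its null vector has nonzero last coordinate and is a null vector of the semidefinite matrix $A$. So $A\mathbf v_k\in K_k$, and again $K_k$ is invariant.

As $\mathbf b$ is cyclic for $A_K$, the multiplier $\mu$ lies above the spectrum of $A_K$, and the projection of $\mathbf w$ on $K_k$ is $(\mu I-A_K)^{-1}\mathbf b$. If $\mu>1$, then $\mathbf w\in K_k$ and $\mu=\hat\mu$. In all cases $\mu\le\hat\mu$, which gives $\mathbf x^t\mathbf w\ge|\mathbf x|^2$. Either $|\mathbf x|=1$, or else $\hat\mu=1$ and $|\mathbf x|^2\ge\tau^2=1-V(1)$. This proves (16). □

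**Remark:** For regular data and $n\ge k+2$, the output is also optimal for the particular products observed. Take a unit vector $\mathbf v\perp K_k$. Let $A_\pm$ act as $J_{\theta_*}$ in the basis $\mathbf v_0,\dots,\mathbf v_k,\pm\mathbf v$, and as zero on the orthogonal complement. Both matrices give the observed products, and they have maximizers $\mathbf x\pm t(\theta_*)\mathbf v$. So no vector has a better guarantee than the computable bound $t(\theta_*)=\sqrt{1-|\mathbf x|^2}$. On such data the algorithm is central in the sense of [Traub, Wasilkowski, Woźniakowski, 1988].

## 4. Minimization

On the sphere, adding a multiple of $I$ to $A$ changes $f$ by a constant. Suppose that the spectrum of $A$ is known to lie in $[\lambda_-,\lambda_+]$, an interval of length $\Lambda>0$ which may contain negative numbers. Maximization of $f$ is the problem of Section 1 for the pair

$$\big((A-\lambda_-I)/\Lambda,\ \mathbf b/\Lambda\big),$$

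and minimization is that problem for the pair

$$\big((\lambda_+I-A)/\Lambda,\ -\mathbf b/\Lambda\big).$$

Both substitutions are invertible and preserve the number of multiplications. The minimax error is therefore $E_k(|\mathbf b|/\Lambda)$ for both problems. In particular, the greater cost of minimization observed in [Hamaker, 2009] does not reflect a greater worst-case difficulty.

## 5. Rates of Convergence

Formula (1) behaves in three different ways, according to the size of $\tau$.

**Proposition 2**

1. *If $\tau>1$, let $\cosh a_0=2\tau-1$ with $a_0>0$, and let $\zeta_0=\sqrt{1-1/(2\tau)}$. As $k\to\infty$,*
$$E_k(\tau)\sim\frac{2\zeta_0\sqrt{\sinh a_0}}{\cosh a_0+\zeta_0\sinh a_0}\cdot\frac{(\sqrt\tau-\sqrt{\tau-1})^{2k}}{\sqrt{e\,k}}.$$
2. *If $\tau=1$, then*
$$\lim_{k\to\infty}kE_k(1)=\max_{u>0}\frac{u}{\sqrt2\cosh u}=0.4686\ldots$$
3. *If $\tau<1$, then $E_k(\tau)\ge\sqrt{1-\tau^2}$, with equality if and only if*
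$$2(1-\tau^2)(k^2+\sqrt2\,k+1)\ge1.$$

*Moreover, for $\tau\ge1$ and every $k$,*

$$\frac1{C_{k+1}(\sqrt{4\tau^2+1})}\le E_k(\tau)\le\frac1{C_{k+1}(2\tau-1)}.\tag{18}$$

**Proof:** With $m=\cosh a$,

$$D=\cosh a\cosh ka+\zeta\sinh a\sinh ka\le C_{k+1}(m).$$

Completing the square gives

$$F=F_*(m)+4\tau^2\Big(\zeta^2-\frac12-\frac{m^2-1}{8\tau^2}\Big)^2,\qquad F_*(m)=\frac{(m^2-(2\tau-1)^2)((2\tau+1)^2-m^2)}{16\tau^2}.$$

Identity (5), with $\tau$ for $\tau_1$, shows that $V(m)\le0$ for $m\le2\tau-1$. Together with $V\le C_{k+1}^{-2}$, this gives the upper bound in (18). The lower bound holds because $F\ge1$ when $m^2=4\tau^2+1$.

In case 1 only $a\ge a_0$ matters, and there $F\ge0$. Uniformly in that range,

$$V=4e^{-2ka}H(a)(1+o(1)),\qquad H(a)=\min_\zeta\frac{F}{(\cosh a+\zeta\sinh a)^2}\le1.$$

As $a\downarrow a_0$ the minimizing $\zeta$ tends to $\zeta_0$. Since $F_*'(2\tau-1)=2\zeta_0^2$,

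$$H(a)\sim\frac{2\zeta_0^2\sinh a_0}{(\cosh a_0+\zeta_0\sinh a_0)^2}\,(a-a_0).$$

The result follows from $\max_{u\ge0}ue^{-2ku}=1/(2ek)$ and $e^{-a_0}=(\sqrt\tau-\sqrt{\tau-1})^2$.

In case 2, the choice $\zeta^2=\frac12$ gives $V\le a^2/(2\cosh^2ka)$. For $a=u/k$ with $u$ fixed and $k$ large,

$$V\ge \frac{F_*(m)}{\cosh^2(k+1)a}\sim \frac{u^2}{2k^2\cosh^2u}.$$

In case 3, $V(1)=1-\tau^2$. Put $\kappa=k^2+\sqrt2k+1$. At $\zeta^2=\frac12$ one has $F=1-\tau^2+\frac12(m^2-1)$. By convexity $D\ge1+\kappa(m-1)$, and so $D^2\ge1+\kappa(m^2-1)$. This proves sufficiency. For necessity, $\zeta^2=\frac12$ is the unique minimizer at $m=1$. By Danskin's theorem the right derivative of $V$ there is $1-2\kappa(1-\tau^2)$, which is positive when the condition fails. □

Case 3 concerns the location of the maximizer in unrestricted dimension. It does not prevent accurate approximation of the optimal value.

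As an illustration, take the spectral interval $[0,2.02]$ and $|\mathbf b|=20$, as in one of the tests of [Hamaker, 2009]. Then (18) gives $E_5>5\times10^{-10}$ and $E_6<2\times10^{-11}$. In high dimension, six multiplications are necessary and sufficient to guarantee an error of $10^{-10}$. Hamaker reports an average of eight for the extrapolated iteration, on random problems and with a stopping rule based on successive iterates.

## 6. Conclusion

With a known spectral interval, exact arithmetic and unrestricted dimension, formula (1) is the best accuracy that $k$ matrix-vector multiplications can guarantee, with or without randomization. It applies to $\mathbf T$, to its extrapolation, and to every subspace variant.

For $\tau>1$ the optimal asymptotic factor per multiplication is $(\sqrt\tau+\sqrt{\tau-1})^{-2}$, which lies strictly between $1/(4\tau)$ and $1/\tau$. Hamaker's bound can thus be improved, but by less than a factor of 4, and the gain tends to 4 as $|\mathbf b|\to\infty$. The need for large $|\mathbf b|$ is inherent in the problem. At $\tau=1$ the best worst-case error is of order $1/k$, and for $\tau<1$ it stops decreasing at $\sqrt{1-\tau^2}$ after finitely many multiplications.
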